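# The limits of convexifying $k$ datapoints at a time in robust support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the conic relaxation of Cepeda, Gómez and Han for support vector machines with the 0-1 loss can be strengthened by convexifying every $k$ datapoints jointly. For data in the unit ball and optimal value $\zeta$, the worst-case bound of the conic relaxation is $\Theta(\sqrt\zeta)$. Joint convexification raises it to $\Theta(\sqrt{k\zeta})$ for $k\le\zeta^{1/3}$. Progress then stalls: we construct instances where the bound is $O(\zeta^{2/3}\log^{1/3}(2k))$, and we prove that this order is exact for $\zeta^{2/3+\epsilon}\le k\le e^\zeta$. The full family of rank-one inequalities, with unrestricted support, gives $\Theta(\zeta^{2/3})$. With $p$ features, a constant approximation ratio requires, and is achieved by, $k=2^{\Theta(p)}$.

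**Keywords.** Support vector machine, 0-1 loss, convexification, relaxation gap, indicator variables.

## 1. Introduction

Given features $x_i\in\mathbb R^p$ and labels $y_i\in\{-1,1\}$ for $i=1,\dots,n$, let $a_i=y_ix_i$. The support vector machine (SVM) with the 0-1 loss and penalty $\lambda>0$ is
$$\zeta^*=\min_{w\in\mathbb R^p}\ \|w\|^2+\lambda\sum_{i=1}^n\mathbb 1_{\{a_i^\top w<1\}}.\tag{1}$$
Its big-M formulation [7] has a very weak continuous relaxation. Cepeda, Gómez and Han [9] instead convexify the regularizer together with the indicator of one datapoint, and obtain the semidefinite program
$$\begin{aligned}\nu_{\rm conic}=\min\ &\operatorname{Tr}W+\lambda\textstyle\sum_iz_i\\ \text{s.t. }&1-2a_i^\top w+a_i^\top Wa_i\ge\frac{(1-a_i^\top w)_+^2}{z_i}+\frac{(1-a_i^\top w)_-^2}{1-z_i}\quad\forall i,\\&W\succeq ww^\top,\quad z\in[0,1]^n.\end{aligned}\tag{2}$$
Their one-point convex hull is exact, so the natural way to improve (2) is to treat several points together. Choi, Cepeda, Gómez and Han [10] do so using rank-one inequalities.

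In this paper we determine what this approach can achieve in the worst case. We grant it the exact convex hull for every set of $k$ points, whether or not that hull has a usable description.

### Convexification, approximation and covering

Convexifying small pieces of a quadratic function is a standard technique in sparse regression [1]. For problem (1), the relaxations in [9, 10] are supported by hull descriptions and experiments. We are not aware of an earlier worst-case analysis of them.

More is known about other approaches to classification. For classifiers of norm $B$, the hinge loss approximates the margin error within a factor $O(B)$, which is optimal among convex losses [3]. Polynomial-time methods improve the factor to $O(B/\sqrt{\log B})$ [4, 15], and lower bounds hold for kernel methods with convex losses [11]. These lower bounds do not apply to (2), whose losses are non-convex and depend on the data.

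Our main instance builds on the complete uniform hypergraph. This is a standard example for the question of Erdős, Hajnal and Tuza [14] on how the cover number of a hypergraph relates to those of its small subfamilies; see [8]. Other borrowed tools are credited where they are used.

### Contributions and outline

In §2 we define the relaxations and state the main theorem. It determines their worst-case exponent for every $k$ polynomial in $\zeta^*$. The exponent rises from $1/2$ to $2/3$ and stops there, at a value that a suitably tuned hinge loss already certifies. In §3 we construct the instances, and in §4 we prove the matching guarantees. In §5 we give nearly matching bounds in terms of the number of features.

### Notation

We write $[n]=\{1,\dots,n\}$ and $(t)_\pm=\max\{\pm t,0\}$. In (2), $0/0=0$ and $t/0=\infty$ for $t>0$. Norms are Euclidean and logarithms are natural. The symbols $c,C$ denote positive absolute constants that may change between occurrences. A vector $v$ *satisfies* point $i$ if $a_i^\top v\ge1$, and *violates* it otherwise.

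We assume throughout that $\|a_i\|\le1$. This loses no generality: dividing the data by $R$ and multiplying $\lambda$ by $R^2$ multiplies all optimal values by $R^2$.

## 2. The relaxations and the hinge loss

For $S\subseteq[n]$, define
$$\begin{aligned}X_S=\big\{(w,W,z_S):\ &W\succeq ww^\top,\ z_S\in\{0,1\}^S,\\&(1-a_i^\top w)(1-z_i)\le0,\ \ (1-a_i^\top w)z_i\ge0\quad\forall i\in S\big\}.\end{aligned}$$
The *$k$-point relaxation* is
$$\nu_k=\inf\Big\{\operatorname{Tr}W+\lambda\sum_iz_i:\ (w,W,z_S)\in\operatorname{cl\,conv}X_S\ \text{ whenever }|S|\le k\Big\}.\tag{3}$$
It dominates every relaxation that splits $\|w\|^2$ into convex terms $w^\top Q_Sw$, with $|S|\le k$, and convexifies each term with the indicators in $S$. Indeed, for any feasible solution of (3), the point $(w,z_S,\langle Q_S,W\rangle)$ lies in the closed convex hull of the corresponding epigraph.

For $d\in\mathbb R^n$, let
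$$\delta=\sum_id_i,\qquad b=\sum_id_ia_i,\qquad \pi=\sum_{d_i>0}z_i+\sum_{d_i<0}(1-z_i).$$
The *rank-one inequality* for $d$ is
$$(\delta-b^\top w)_+^2\le\min\{1,\pi\}\,\big(\delta^2-2\delta\,b^\top w+b^\top Wb\big).\tag{4}$$
These are the inequalities of [10, §4] in our variables, with negative entries of $d$ handled by complementing $z_i$.

Inequality (4) is a rotated cone constraint, and it holds on $X_S$ if $S$ contains the support of $d$. To see this, note that $\pi=0$ forces $\delta-b^\top w\le0$, while for $\pi\ge1$ the inequality follows from $W\succeq ww^\top$. Taking $d$ to be plus or minus a coordinate vector recovers (2). Thus
$$\nu_{\rm conic}\le\nu_1\le\nu_2\le\dots\le\zeta^*.$$
We write $\nu_{\rm rank}$ for the value of (2) after adding (4) for all $d\in\mathbb R^n$.

### Relaxation quality

Let $\Phi_k(\zeta)$ be the infimum of $\nu_k$ over all instances with $\zeta^*\ge\zeta$. Define $\Phi_{\rm conic}$ and $\Phi_{\rm rank}$ in the same way.

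**Theorem 1.** *For all $k\ge1$ and $\zeta\ge1$,*
$$\Phi_k(\zeta)\le C\min\Big\{\sqrt{k\zeta},\ \ \zeta^{2/3}\log^{1/3}(2k),\ \ \zeta\Big\},$$
$$\Phi_k(\zeta)\ge c\min\Big\{\sqrt{k\zeta},\ \ \zeta^{2/3}\log^{1/3}\big(2+k/\zeta^{2/3}\big),\ \ \zeta\Big\}.$$
*Moreover, $\Phi_{\rm conic}(\zeta)=\Theta(\zeta^{1/2})$ and $\Phi_{\rm rank}(\zeta)=\Theta(\zeta^{2/3})$.*

For any fixed small $\epsilon>0$, the theorem gives the following regimes.

| Points convexified jointly | Order of $\Phi_k(\zeta)$ |
|---|---|
| $1\le k\le\zeta^{1/3}$ | $\sqrt{k\zeta}$ |
| $\zeta^{1/3}\le k\le\zeta^{2/3+\epsilon}$ | $\zeta^{2/3}$, within a factor $\log^{1/3}(2k)$ |
| $\zeta^{2/3+\epsilon}\le k\le e^\zeta$ | $\zeta^{2/3}\log^{1/3}(2k)$ |
| $k\ge e^\zeta$ | $\zeta$ |

### Comparison with the hinge loss

Fix a target $V>0$, set $M=1+\sqrt V$, and let
$$H(V)=\min_w\ \|w\|^2+\frac\lambda M\sum_i(1-a_i^\top w)_+.$$
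If $\zeta^*\le V$, an optimal solution of (1) has norm at most $\sqrt V$, and so $H(V)\le V$. Hence $H(V)>V$ certifies that $\zeta^*>V$.

Conversely, if $H(V)\le V$, doubling the minimizer gives $\zeta^*\le(4+2M)V$. When $\zeta^*\ge1$, the certificate therefore succeeds for $V=(\zeta^*)^{2/3}/9$.

By Theorem 1, relaxation (3) needs $k$ of order $\zeta^{1/3}$ to match this guarantee. To exceed it by a large factor $t$, it needs $k\ge e^{ct^3}$.

## 3. Instances with weak relaxations

We verify feasibility in (3) by constructing distributions. Suppose that a finitely supported random pair $(\xi,\hat z_S)$, with $\hat z_S$ binary, obeys the sign constraints of $X_S$, and that
$$\mathbb E\xi=w,\qquad\mathbb E\xi\xi^\top\preceq W,\qquad\mathbb E\hat z_S=z_S.\tag{5}$$
Then $(w,W,z_S)\in\operatorname{conv}X_S$, because it is the mean of $(\xi,\ \xi\xi^\top+W-\mathbb E\xi\xi^\top,\ \hat z_S)$.

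### 3.1. Small subsets

**Proposition 1.** *If $k\le\zeta$, there is an instance with $O(k)$ points and features such that $\zeta^*\ge\zeta$ and $\nu_k\le C\sqrt{k\zeta}$.*

We first show that the relaxation is weak whenever small subsets are well conditioned.

**Lemma 1.** *Suppose that any $k$ or fewer of the $a_i$ have Gram matrix $\succeq\gamma I$, where $\gamma>0$. Then $\nu_k\le p/(\gamma\theta)+\lambda\theta n$ for every $\theta\in(0,1]$.*

*Proof.* Take $w=0$, $W=I/(\gamma\theta)$ and $z=\theta\mathbf 1$. Given $S$ with $|S|\le k$, let $A$ have rows $a_i^\top$, $i\in S$. Let the $\hat z_i$ be independent Bernoulli variables of mean $\theta$, and set
$$u_i=1-\hat z_i/\theta,\qquad\xi=A^\top(AA^\top)^{-1}u.$$
Since $A\xi=u$, the sign constraints hold. Also $\mathbb Eu=0$ and $\mathbb Euu^\top\preceq I/\theta$. Therefore $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq\theta^{-1}A^\top(AA^\top)^{-2}A\preceq W$, which gives (5). ∎

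*Proof of Proposition 1.* By the restricted isometry property of random sign matrices [2, Theorem 5.2], there is an absolute integer $C_0\ge4$ with the following property. For $p=C_0k$ and $n=64p$, there are unit vectors $x_1,\dots,x_n\in\mathbb R^p$, any $k$ of which have Gram matrix $\succeq I/2$. Changing the signs of the vectors preserves this property.

Choose the labels independently and uniformly. A fixed $v$ violates each point independently with probability at least $1/2$. By Hoeffding's inequality, it violates fewer than $n/4$ points with probability at most $e^{-n/8}=e^{-8p}$.

This event depends on $v$ only through the set of vectors $\pm x_i$ in the halfspace $\{x:v^\top x\ge1\}$. By Sauer's lemma there are at most $(2en/(p+1))^{p+1}\le e^{6(p+1)}<e^{8p}$ such sets. Hence, for some labels, every $v$ violates at least $n/4$ points.

Set $\lambda=4\zeta/n$, so that $\zeta^*\ge\zeta$. Lemma 1 with $\theta=\sqrt{k/\zeta}$ gives $\nu_k\le(2C_0+4)\sqrt{k\zeta}$. ∎

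### 3.2. Large subsets

The next instance remains hard when $k$ far exceeds the dimension.

**Proposition 2.** *Let $L=16\log(8k)$ and let $p\ge4L$ be even. There is an instance in $\mathbb R^p$ with $\zeta^*\ge p^3/(2L^2)$ for which (3) has a feasible solution of objective at most $527p^2/L$. This solution also satisfies (4) for every $d$.*

*Proof.* Let $\theta=L/p\le1/4$ and $\lambda=\theta^{-2}$. The instance has *coordinate points* and *set points*,
$$a_j=-\mathbf 1_{\{j\}}\quad(j\in[p]),\qquad a_D=\frac{\mathbf 1_D}{\sqrt{p/2}}\quad(D\subseteq[p],\ |D|=p/2),$$
where $\mathbf 1_D$ is the indicator vector of $D$.

*Step 1: the optimal value.* Suppose that $v$ violates $t\le p/2$ coordinate points. Its other $p-t$ coordinates are negative, so it violates at least $\binom{p-t}{p/2}\ge p/2-t+1$ set points. Every vector thus violates more than $p/2$ points, and $\zeta^*\ge\lambda p/2=p^3/(2L^2)$.

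*Step 2: the relaxed solution.* Take
$$w=7\cdot\mathbf 1,\qquad W=ww^\top+\frac{512}\theta I,\qquad z_j=2\theta,\qquad z_D=0.$$
The objective is $49p+514p/\theta\le527p^2/L$.

*Step 3: feasibility in (3).* Fix $S$ with $|S|\le k$. Let $N_1,\dots,N_p$ be independent Bernoulli variables of mean $\theta$. Let $F$ be the event that
$$\sum_{j\in D}N_j\ge L/4\ \text{ for every set point }D\text{ in }S,\qquad\text{and}\qquad\sum_{j=1}^pN_j\le5L.$$
Define $F_0\subseteq F$ in the same way, with $4L$ in place of $5L$.

By the Chernoff bound, each condition on a set $D$ fails with probability at most $e^{-L/16}=1/(8k)$. By Markov's inequality, $\sum_jN_j>4L$ has probability at most $1/4$. Thus $\mathbb P(F)\ge\mathbb P(F_0)\ge1/2$. Overwriting $N_j$ by 1 maps $F_0$ into $F$, so also $\mathbb P(F\mid N_j=1)\ge1/2$. Consequently,
$$\theta_j:=\mathbb P(N_j=1\mid F)\in[\theta/2,\,2\theta].$$
Moreover, for every $u\in\mathbb R^p$,
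$$\operatorname{Var}(u^\top N\mid F)\le\mathbb E\big[(u^\top(N-\theta\mathbf 1))^2\mid F\big]\le2\theta\|u\|^2.$$

Draw $N$ conditionally on $F$, and set $\xi_j=-1+8N_j/\theta_j$. Then $\mathbb E\xi=w$ and
$$\operatorname{Cov}(\xi)\preceq(16/\theta)^2\,2\theta I=W-ww^\top.$$

For a set point $D$ in $S$,
$$\sum_{j\in D}\xi_j\ge-\frac p2+\frac4\theta\cdot\frac L4=\frac p2\ge\sqrt{p/2},$$
so we may take $\hat z_D=0$.

For a coordinate point, set $\hat z_j=1$ if $N_j=1$. If $N_j=0$, then $a_j^\top\xi=1$ and both values of $\hat z_j$ are allowed. In that case choose $\hat z_j=1$ with probability $(2\theta-\theta_j)/(1-\theta_j)$. Then $\mathbb E\hat z_j=2\theta$, which completes (5).

*Step 4: the rank-one inequalities.* Only $\pi<1$ needs checking. In this case $d_D\ge0$ for all set points, since $1-z_D=1$. Each element of $J=\{j\in[p]:d_j\ne0\}$ contributes at least $2\theta$ to $\pi$, so $|J|\le\pi/(2\theta)\le p/4$.

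The vector $v=w-8\cdot\mathbf 1_J$ has $a_j^\top v=1$ for $j\in J$. It satisfies every set point, since $\sum_{j\in D}v_j\ge3p/2$. Hence $\delta-b^\top v\le0$, and
$$(\delta-b^\top w)_+^2\le\|b\|^2\|v-w\|^2\le\frac{32\pi}\theta\|b\|^2\le\pi\,b^\top(W-ww^\top)b.$$
This implies (4). ∎

*Remark 1.* In Step 3, $\|\xi\|^2\le p+5L(16/\theta)^2\le V$ always holds, where $V=1281p^2/L$. The relaxation therefore fails to certify $\zeta^*>V$ even if the cutoff $\|w\|^2\le V$ is added to every $X_S$ before convexifying. Combining (3) with the bound tightening of §2 does not improve the exponent $2/3$.

*Remark 2.* Large values of $\lambda$ are not essential in either construction. Replacing each point by $r$ copies and $\lambda$ by $\lambda/r$ preserves $\zeta^*$ and does not increase $\nu_k$.

## 4. Guarantees via rounding

### 4.1. Rounding with rank-one inequalities

This subsection proves the following guarantee.

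**Proposition 3.** *Let $W\succeq ww^\top$ and $z\in[0,1]^n$ satisfy (4) for all $d\ge0$ with at most $k$ nonzero entries. If $V>0$ and $\operatorname{Tr}W+\lambda\sum_iz_i\le V$, then*
$$\zeta^*\le C\big(V+V^{3/2}+V^2/k\big).$$

We need a form of Carathéodory's theorem that is exact on a subspace and approximate elsewhere. The proof uses the dimension count familiar from discrepancy theory; see [17] for the connection between the two subjects.

**Lemma 2.** *Let $b_0\in\operatorname{conv}\{a_i:i\in\mathcal I\}$, let $m\ge1$ be an integer, and let $\mathcal H$ be a subspace of dimension at most $m$. Some convex combination $b$ of at most $4m$ of these vectors satisfies $b-b_0\perp\mathcal H$ and $\|b-b_0\|^2\le2/m$.*

*Proof.* Let $A$ have columns $a_i$, $i\in\mathcal I$. Write $mb_0=A\beta^0$ with $\beta^0\ge0$ and $\mathbf 1^\top\beta^0=m$. With $\{t\}$ denoting the fractional part of $t$, let $\beta$ minimize the continuous function
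$$\psi(\beta)=\|A(\beta-\beta^0)\|^2+2\sum_i\{\beta_i\}(1-\{\beta_i\})$$
subject to $\beta\ge0$, $\mathbf 1^\top\beta=m$ and $A(\beta-\beta^0)\perp\mathcal H$. Since $\psi(\beta)\le\psi(\beta^0)\le2m$, the vector $b=A\beta/m$ meets the orthogonality and distance requirements.

Let $f$ be the number of non-integer entries of $\beta$, and suppose that $f>2m+2$. The directions supported on these entries that preserve the equality constraints form a space of dimension at least $f-m-1>f/2$. The form $\|Au\|^2$ has trace at most $f$ on this space, so some unit direction $u$ in it has $\|Au\|^2<2$. Then $\psi$ is strictly concave along $u$ near $\beta$, contradicting minimality.

Thus $f\le2m+2$. At most $m$ entries are positive integers, and at most $m-1$ if $f>0$. The support has size at most $3m+1\le4m$. ∎

*Proof of Proposition 3.* We consider two cases.

*Case 1: $k\le3$.* If $a_i^\top w<1/2$, then (4) gives
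$$(1-a_i^\top w)^2\le z_i\big((1-a_i^\top w)^2+V\big),$$
so $z_i\ge1/(1+4V)$. Evaluating (1) at $2w$ yields $\zeta^*\le4V+(1+4V)V$.

*Case 2: $k\ge4$.* Set
$$m=\min\{\lfloor k/4\rfloor,\lceil\sqrt V\rceil\},\qquad\eta=\frac1{41m+64V/m},\qquad\mathcal I=\{i:z_i\le\eta\}.$$
We claim that every point of $\operatorname{conv}\{a_i:i\in\mathcal I\}$ has norm greater than $1/(2\sqrt V)$.

Suppose that $b_0$ is a counterexample. Then $b_0^\top Wb_0\le1/4$ and $|b_0^\top w|\le1/2$. Let $\mathcal H$ be spanned by $w$ and the top $m-1$ eigenvectors of $W$, or all of them if there are fewer. For $u\perp\mathcal H$ we have $u^\top Wu\le(V/m)\|u\|^2$. The vector $b$ from Lemma 2 therefore satisfies
$$|b^\top w|\le\frac12,\qquad b^\top Wb\le2b_0^\top Wb_0+2(b-b_0)^\top W(b-b_0)\le\frac12+\frac{4V}{m^2}.$$
Apply (4) with $d$ equal to the convex coefficients of $b$. Here $\delta=1$ and $\pi\le4m\eta$, so
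$$\frac14\le4m\eta\Big(\frac52+\frac{4V}{m^2}\Big)<\frac14.$$
This contradiction proves the claim.

Let $b^*$ be the minimum-norm point of the convex hull and set $v=b^*/\|b^*\|^2$, taking $v=0$ if $\mathcal I=\emptyset$. Then $v$ satisfies every point of $\mathcal I$, and $\|v\|^2\le4V$. At most $\sum_iz_i/\eta$ points lie outside $\mathcal I$, so $\zeta^*\le V(4+41m+64V/m)$. Finally, $m\le1+\sqrt V$ and $V/m\le8V/k+\sqrt V$. ∎

### 4.2. Rounding with large subsets

We now show that the logarithm in Proposition 2 reflects a real gain. In this subsection, $(w,W,z)$ is feasible for (3) with objective at most $V>0$, and $\mathcal B$ is the closed ball of radius $B=2\sqrt V$ about the origin.

**Proposition 4.** *If $1\le\tau\le2\sqrt V$ and $k\ge Ve^{24\tau^2}$, then $\zeta^*\le384\,V^{3/2}/\tau$.*

The proof merges the local distributions into one distribution of classifiers. It then observes a sample through Gaussian noise and returns a truncated posterior mean. Decomposing a distribution by such an observation is an idea from stochastic localization [12, 13].

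**Lemma 3.** *For any $\omega\in\mathbb R^n_+$ with at most $k$ nonzero entries, some $v\in\mathcal B$ satisfies*
$$\sum_i\omega_i\mathbb 1_{\{a_i^\top v<1\}}\le2\sum_i\omega_iz_i.$$

*Proof.* Let $S$ be the support of $\omega$, and let $\eta>0$. Approximating $(w,W,z_S)$ by a point of $\operatorname{conv}X_S$ gives a random $\xi$ with $\mathbb E\|\xi\|^2\le2V$ and $\mathbb P(a_i^\top\xi<1)\le z_i+\eta$ for $i\in S$. By Markov's inequality, $\mathbb P(\xi\in\mathcal B)\ge1/2$. Conditioning on this event proves the bound with $z_i+\eta$ in place of $z_i$. The left side takes finitely many values, so we may let $\eta\to0$. ∎

**Lemma 4.** *Let $s>0$, $h_i(v)=\min\{(1-a_i^\top v)_+,s\}$ and $q=2B/\sqrt k$. There is a finitely supported random $\xi\in\mathcal B$ with $\mathbb Eh_i(\xi)\le2sz_i+q$ for all $i\in[n]$.*

*Proof.* Fix a probability vector $\alpha$ on $[n]$, and draw $i_1,\dots,i_k$ independently from it. Each $h_i$ is a 1-Lipschitz function of $a_i^\top v$. The Rademacher bound for such losses [18, Lemmas 26.2, 26.9 and 26.10] gives
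$$\mathbb E\sup_{v\in\mathcal B}\Big[\sum_i\alpha_ih_i(v)-\frac1k\sum_{t=1}^kh_{i_t}(v)\Big]\le q.$$
By Lemma 3, each sample admits a $v\in\mathcal B$ with $\sum_th_{i_t}(v)\le2s\sum_tz_{i_t}$. Taking expectations,
$$\min_{v\in\mathcal B}\sum_i\alpha_ih_i(v)\le\sum_i\alpha_i(2sz_i+q).$$
This holds for every $\alpha$. By the separation theorem, the compact convex set $\operatorname{conv}\{(h_i(v))_{i\in[n]}:v\in\mathcal B\}$ contains a vector that is coordinatewise at most $2sz+q\mathbf 1$. ∎

The next lemma is the key estimate. Markov's inequality would give a bound in terms of $\mathbb EU_+$. The Gaussian observation allows $U_+$ to be truncated at the noise level.

**Lemma 5.** *Let $U$ be a finitely supported real random variable and $g$ an independent standard normal variable. If $s\ge1$ and $0<\sigma\le s$, then*
$$\mathbb P\Big(\mathbb E[U_+\mid U+\sigma g]>\tfrac14\Big)\le16\,\mathbb E\min\{U_+,s\}.$$

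*Proof.* Let $\varphi$ be the standard normal density and $\mu(r)=\mathbb P(g\ge r)/\varphi(r)$ the Mills ratio. It is decreasing, and $\mu(r)\le\min\{\sqrt{\pi/2},1/r\}$ for $r>0$. We first check that
$$t\,\mu(r)\varphi(r-t)\le\min\{t,1\}\qquad(t\ge0,\ r\in\mathbb R).\tag{6}$$
For $r\le0$, the left side is at most $te^{-t^2/2}$. For $r>0$, it is at most $t/2$. Using $t\le r+|t-r|$, it is then also at most $\varphi(0)+\sqrt{\pi/2}\,\varphi(1)<1$. This proves (6).

Let $T=(U-1/8)/\sigma$. Observing $U+\sigma g$ is equivalent to observing $T+g$. Let $\mathcal A$ be the set of $r$ with $\mathbb E[U_+\mid T+g=r]>1/4$, and assume that it is nonempty. Since $U_+\le\sigma T_++1/8$, Bayes' formula gives
$$\mathbb E\varphi(r-T)\le8\sigma\,\mathbb E[T_+\varphi(r-T)]\qquad(r\in\mathcal A).$$
On the event $T\le0$ we have $\mu(r-T)\le\mu(r)$. Hence, for $r\in\mathcal A$,
$$\begin{aligned}\mathbb P(T+g\ge r)&\le\mathbb P(T>0)+\mu(r)\,\mathbb E\varphi(r-T)\\&\le\mathbb P(U>1/8)+8\sigma\,\mathbb E\min\{T_+,1\}\\&\le16\,\mathbb E\min\{U_+,s\},\end{aligned}$$
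where the second line uses (6). Letting $r$ approach $\inf\mathcal A$ within $\mathcal A$ bounds $\mathbb P(T+g\in\mathcal A)$ as required. ∎

*Proof of Proposition 4.* Set $s=B/\tau\ge1$, and take $\xi$ from Lemma 4. Let $U_i=1-a_i^\top\xi$ and $Y=\xi+sg$, where $g$ is an independent standard Gaussian vector.

*Step 1: the observation carries little information.* Define
$$\ell(v,Y)=\exp\big((v^\top Y-\|v\|^2/2)/s^2\big),$$
and let $Z(Y)$ be its average over $v$ distributed as $\xi$. The posterior of $\xi$ has density $\ell(\cdot,Y)/Z(Y)$ with respect to its prior.

The function $Z$ is the density of $Y$ with respect to $\mathcal N(0,s^2I)$, so $\mathbb P(Z(Y)<1/16)\le1/16$. Also,
$$\log\ell(\xi,Y)=\frac{\|\xi\|^2}{2s^2}+\frac{\xi^\top g}s.$$
By Chebyshev's inequality, this exceeds $\tau^2/2+4\tau$ with probability at most $1/16$. Thus the event
$$G=\{\ell(\xi,Y)/Z(Y)\le\Lambda\},\qquad\Lambda=16e^{\tau^2/2+4\tau},$$
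has probability at least $7/8$. By Markov's inequality, with probability at least $3/4$,
$$\mathbb P(G\mid Y)\ge1/2.\tag{7}$$

Set $\hat w=4\,\mathbb E[\xi\mathbb 1_G\mid Y]$. Then $\|\hat w\|^2\le64V$ and $a_i^\top\hat w=4\,\mathbb E[(1-U_i)\mathbb 1_G\mid Y]$. Under (7), $\hat w$ therefore satisfies point $i$ whenever
$$\mathbb E[(U_i)_+\mathbb 1_G\mid Y]\le1/4.\tag{8}$$

*Step 2: points with $2sz_i\le q$.* Since $U_i\le1+B\le2\tau s$, we have $(U_i)_+\le2\tau h_i(\xi)$. For every $Y$, the left side of (8) is at most
$$\Lambda\,\mathbb E(U_i)_+\le4\Lambda\tau q=256\,\tau e^{\tau^2/2+4\tau}\sqrt{V/k}\le256\,\tau e^{-7.5\tau^2}<\tfrac14.$$
So (8) holds for all these points simultaneously.

*Step 3: points with $2sz_i>q$.* Here $\mathbb Eh_i(\xi)\le4sz_i$. Suppose that $a_i\ne0$, and condition on the component of $Y$ orthogonal to $a_i$. The rest of the observation is $1-a_i^\top Y=U_i-s\,a_i^\top g$. Its noise is independent of $\xi$ and of the component conditioned on. Applying Lemma 5 conditionally with $\sigma=s\|a_i\|$, and then averaging, shows that (8) fails with probability at most
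$$16\,\mathbb Eh_i(\xi)\le64sz_i.$$
If $a_i=0$, then $h_i=1$ and this bound is trivial.

*Step 4: conclusion.* With probability at least $1/2$, at most $128s\sum_iz_i$ points fail (8). Some $Y$ has this property and also satisfies (7). Evaluating (1) at the corresponding $\hat w$ gives
$$\zeta^*\le64V+128sV\le192sV=384\,V^{3/2}/\tau.\qquad∎$$

### 4.3. Proof of Theorem 1

*Upper bounds.* The instance $a_1=1$, $a_2=-1$, $\lambda=\zeta$ has $\zeta\le\zeta^*\le2\zeta$, so every relaxation has value at most $2\zeta$. Together with Proposition 1, this gives $\Phi_k(\zeta)\le C\sqrt{k\zeta}$ for all $k$, and hence $\Phi_{\rm conic}(\zeta)\le C\sqrt\zeta$.

Let $L=16\log(8k)$. If $\zeta<L$, then $2\zeta\le2\zeta^{2/3}L^{1/3}$. Otherwise, let $p$ be the least even integer that is at least $4(\zeta L^2)^{1/3}$. Then $p\ge4L$, and Proposition 2 gives $\zeta^*\ge\zeta$ and $\nu_k\le C\zeta^{2/3}L^{1/3}$. The same argument with $k=1$ gives $\Phi_{\rm rank}(\zeta)\le C\zeta^{2/3}$.

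*Lower bounds.* Let $\zeta^*\ge\zeta\ge1$, and let $V_0$ be the objective of a feasible solution of (3). Proposition 3 gives
$$V_0\ge c\min\{\sqrt{k\zeta},\ \zeta^{2/3}\}.\tag{9}$$
The same proposition applies to (2) with $k=1$, and to the relaxation defining $\nu_{\rm rank}$ with every $k$. This proves the lower bounds on $\Phi_{\rm conic}$ and $\Phi_{\rm rank}$.

Let $K=k/\zeta^{2/3}$. If $K\le e^{48}$, then (9) suffices. Otherwise let $V=\max\{V_0,1\}$, so that $V_0\ge cV$ by (9). We are done if $V>\zeta^{2/3}\log^{1/3}K$. If not, then $k/V\ge\sqrt K$, and Proposition 4 applies with
$$\tau=\min\big\{\sqrt{(\log K)/48},\ 2\sqrt V\big\}.$$
It gives $\zeta\le C\max\{V^{3/2}/\sqrt{\log K},\ V\}$, that is, $V\ge c\min\{\zeta^{2/3}\log^{1/3}K,\ \zeta\}$. ∎

## 5. Problems with few features

The methods in [9, 10] target data with many points and few features. Let $\Gamma(k,p)$ be the supremum of $\zeta^*/\nu_k$ over all instances in $\mathbb R^p$.

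**Theorem 2.** *If $k\le p$, then $\Gamma(k,p)=\infty$. If $k>p$ and $t=\max\{1,p/\log k\}$, then*
$$c\,t\le\Gamma(k,p)\le C\,t\log(2t).$$

The upper bound uses the block argument of Bousquet, Hanneke, Moran and Zhivotovskiy [6]. As in Helly theorems with tolerance [16], it also uses critical hypergraphs, through the following result of Bollobás [5]; see [8, Corollary 2.9]. If a family of sets of size at most $r$ has no transversal of size at most $j$, then some subfamily of at most $\binom{r+j}j$ sets has none.

*Proof.* *Lower bounds.* For $k\le p$, let the $a_i$ be the $p+1$ vertices of a regular simplex centered at the origin. They sum to zero, so $\zeta^*\ge\lambda$. Any $p$ of them are linearly independent, so Lemma 1 with $\theta=\lambda^{-1/2}$ gives $\nu_k=O_p(\sqrt\lambda)$. Now let $\lambda\to\infty$.

For $k>p$, use Proposition 2 in dimension $2\lfloor p/2\rfloor$. If this dimension is less than $4L$, then $t=O(1)$ and the bound follows from $\Gamma\ge1$.

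*Upper bound.* Fix a feasible solution of (3) with objective at most $V$, and define $\mathcal B$ as in §4.2. For a multiset $P$ of points, let $\operatorname{err}(P)$ be the least number of its members violated by a vector in $\mathcal B$. Let $z(P)$ be the sum of their $z$-values. With $n^*=\operatorname{err}([n])$, we have $\zeta^*\le4V+\lambda n^*$, so we may assume that $n^*\ge1$.

*Step 1: sampling.* Let $P_\rho$ contain each point an independent Poisson number of times, with mean $\rho$. It is the union of $2p$ independent blocks distributed as $P_{\rho/(2p)}$.

If $\operatorname{err}(P_\rho)=0$, the minimum-norm vector satisfying $P_\rho$ lies in $\mathcal B$. By the optimality conditions and Carathéodory's theorem for cones, it is also the minimum-norm vector satisfying some $p$ of the blocks. Fix a choice of $p$ blocks and condition on them. If their minimum-norm solution exists and lies in $\mathcal B$, it violates at least $n^*$ points of $[n]$. The other blocks avoid those points with probability at most $e^{-\rho n^*/2}$. Therefore
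$$\mathbb P(\operatorname{err}(P_\rho)=0)\le4^pe^{-\rho n^*/2}.$$
Deleting each member of $P_{2\rho}$ independently with probability $1/2$ produces $P_\rho$. Any $p$ or fewer given members are all deleted with probability at least $2^{-p}$. For $\rho=8p/n^*$, it follows that
$$\mathbb P(\operatorname{err}(P_{2\rho})\le p)\le8^pe^{-4p}<1/2.$$
Applying Markov's inequality to $z(P_{2\rho})$, we find a multiset $P$ with
$$\operatorname{err}(P)>p,\qquad z(P)\le\frac{32p}{n^*}\sum_iz_i.$$

*Step 2: a small certificate.* Treat the copies in $P$ as distinct. Consider the subsets of at most $p+1$ members of $P$ that no vector in $\mathcal B$ satisfies. By Helly's theorem, this family has no transversal of size at most $p$.

Let $j\in\{0,\dots,p\}$ be the largest integer with $(p+1)\binom{p+1+j}j\le k$. By Bollobás's theorem, some subfamily with no transversal of size at most $j$ has a union $S$ of at most $k$ members. The members of $S$ violated by any $v\in\mathcal B$ form a transversal of this subfamily. Lemma 3 now gives
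$$j+1\le\operatorname{err}(S)\le2z(S)\le\frac{64p}{n^*}\sum_iz_i.$$
With $r=p/(j+1)$, we obtain $\zeta^*\le(4+64r)V$.

If $j=p$, then $r<1$. Otherwise $r\ge1$, and the maximality of $j$ gives
$$k<(p+1)\binom{p+2+j}{j+1}\le\binom{p+2+j}{j+1}^2\le(9r)^{2p/r}.$$
Hence $r/\log(9r)\le2t$, and so $r\le Ct\log(2t)$. ∎

## 6. Conclusions

Convexifying several datapoints jointly improves the worst-case bound of the conic relaxation from $\zeta^{1/2}$ to $\zeta^{2/3}$. Rank-one inequalities on $O(\zeta^{1/3})$ points already attain this exponent. Neither the remaining rank-one inequalities nor the exact hulls of all subsets of size polynomial in $\zeta$ improve it.

Two logarithmic gaps remain: a factor of at most $\log^{1/3}(2k)$ in the intermediate range of Theorem 1, and the factor $\log(2t)$ in Theorem 2. The results concern worst-case optimal values rather than out-of-sample accuracy, and the instance in Proposition 2 has exponentially many points in its dimension. They do not cover hierarchies such as Sherali–Adams or Lasserre, in which overlapping subsets also share products of indicator variables.
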